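# Minimax Rates for Estimating the Crossing Time Distribution of a Traffic Light from Days with Unknown Start Times

Claude

*Autonomous unpublished manuscript*

***Abstract*— Probe vehicles reveal the plan of a traffic light through the distribution of the times at which they cross the stop line. One day contains few such vehicles, and days are hard to combine because the plan restarts at an arbitrary time on each of them. We determine, up to constant factors, the minimax error in estimating this distribution, measured in Wasserstein-1 distance up to rotation. Suppose that each of $m$ days has $n$ independent crossing times, and let $L=\log(3m)$. Over all distributions, the error is of order $1/n+1/\sqrt{nL}$ for every $m$ and $n$. If a red phase covers a fixed fraction $r$ of the cycle and $n\ge1350\,r^{-1}\log(2/r)$, it is of order $1/(\sqrt{nL}+L\log n)$. If $n<\lfloor 1/r\rfloor$, it does not tend to zero. We also find the rates for Poisson daily counts with mean at least one. No assumption is made on smoothness, Fourier coefficients or start times. The results concern statistical accuracy and not running time.**

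## I. Introduction

Retiming a traffic light begins with learning the plan that it currently runs. Vehicle trajectories allow this without roadside sensors, but they cover a small share of the traffic, so data from many days must be combined. Rottenstreich et al. [1] pointed out an obstacle: a periodic plan often starts at a different time each day. They modeled each day as a sample from one unknown distribution, rotated by an unknown shift, and proposed a method for estimating the shifts. The purpose of this alignment is a better estimate of the plan, and their analysis leaves open how much better it can be. With known shifts, $m$ days of $n$ vehicles give an error of $O(1/\sqrt{mn})$. We ask what any method can achieve when the shifts are unknown.

Related problems have been solved under structural assumptions. Bigot et al. [2] treat shifted Poisson processes with a known shift density. Rates for multi-reference alignment concern finite-dimensional signals in Gaussian noise, with conditions on their Fourier coefficients [3], [4], [5]. A functional version, which allows some Fourier zeros, is studied in [6]. Our model is also a circular form of the repeated measurements model, where the usual estimators need nonvanishing characteristic functions [7], [8]. This condition is removed in [9], which gives logarithmic rates for the density of the shifts from two measurements per group. To our knowledge, the minimax rate for the common distribution, jointly in $m$ and $n$ and with no Fourier condition, has not been determined.

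**Contributions.** We determine this rate with and without a red phase. With $L=\log(3m)$, the minimax errors have the following orders.

| Daily counts | All distributions | Red phase of fixed length $r$ |
|---|---|---|
| Exactly $n$ | $\dfrac1n+\dfrac1{\sqrt{nL}}$ | $\dfrac1{\sqrt{nL}+L\log n}$, for $n\ge \dfrac{1350}{r}\log\dfrac2r$ |
| Poisson with mean $\gamma\ge1$ | $\dfrac{\log(1+\sqrt{L/\gamma})}{L}$ | $\dfrac1{\sqrt{\gamma L}+L\log L}$ |

In the worst case, then, additional days help only through their logarithm. We also show that the number of vehicles per day needed for consistency with a red phase is $1/r$, up to a factor $O(\log(2/r))$.

The first rate has the same form as the rate for learning a distribution of coin biases [10], [11]. There the hidden quantity of each group is a scalar whose effect on the data is known. Here it is a rotated copy of an unknown measure.

**Terminology.** We use the following terms.

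*Crossing time* - The moment a vehicle passes the stop line of a given movement, taken modulo the known cycle time.

*Day shift* - The offset of the plan on a given day.

*Red phase* - An arc of the cycle during which no vehicle crosses. Its position is unknown.

TABLE I. MAIN NOTATION

| Symbol | Meaning |
|---|---|
| $m$, $n$ | number of days, crossing times per day |
| $L$ | $\log(3m)$ |
| $s_i$ | shift of day $i$ |
| $\Lambda$, $a_k$ | crossing time distribution, its Fourier coefficients |
| $r$ | length of the red phase, as a fraction of the cycle |
| $R_r(m,n)$ | minimax error |

## II. The Distribution Estimation Problem

We scale the cycle time to one and write $\mathbb T=\mathbb R/\mathbb Z$. Let $\tau_s$ denote rotation by $s$, and let $W$ be the Wasserstein-1 distance on $\mathbb T$. The data cannot identify the origin of the cycle, so our loss is
$$d(\Lambda,\Lambda')=\min_s W(\tau_s\Lambda,\Lambda').$$
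For $0<r<1$, let $\mathcal P_r$ be the set of distributions that give no mass to some open arc of length $r$. Let $\mathcal P_0$ be the set of all distributions on $\mathbb T$.

**Problem Statement.** We observe $X_{il}=s_i+\lambda_{il}$ for $i\le m$ and $l\le n$, where the $\lambda_{il}$ are independent with law $\Lambda$. We seek the order of
$$R_r(m,n)=\inf_{\hat\Lambda}\ \sup_{\Lambda\in\mathcal P_r,\ s\in\mathbb T^m}\mathbb E\,d(\hat\Lambda,\Lambda),$$
where estimators may be randomized. The Poisson counts of [1] are treated in Section VI.

**Example 1.** *A movement that is red for 72 seconds of a 120-second cycle has $\Lambda\in\mathcal P_{0.6}$. An error of $0.01$ means that, after the best rotation, the estimate can be turned into the truth by moving vehicles 1.2 seconds on average.*

The letters $c,C$ denote positive constants that depend at most on $r$ and may change between lines. The symbol $\asymp$ means equality up to such constants.

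Put $e(x)=\exp(2\pi\mathrm ix)$, $a_k(\mu)=\int e(-kx)\,d\mu$ and $a(\mu)=(a_k(\mu))_{k\ge1}$. The rotation $\tau_s$ multiplies $a_k$ by $e(-ks)$. For a sequence $z$, we write $|z|$ for the Euclidean norm and set $\|z\|^2=\sum_{k\ge1}|z_k|^2/k^2$. The parts of $z$ up to and above frequency $K$ are $z_{\le K}$ and $z_{>K}$. For $z=a(\mu)-a(\mu')$,
$$\frac{|z_k|}{2\pi k}\le W(\mu,\mu')\le\|z\|,\qquad W(\mu,\mu')\le\|z_{\le K}\|+\frac CK.\tag{1}$$
The first two inequalities follow from Kantorovich duality and Parseval's identity. For the last, convolve both measures with the Jackson kernel, a probability density that is a trigonometric polynomial of degree at most $K$ with first absolute moment at most $C/K$ [12].

## III. The Proposed Three-Step Approach

### A. Overview of the Approach

The errors in the estimated shifts do not vanish as $m$ grows, so averaging the aligned days can blur $\Lambda$. However, the true distribution of each aligned day is still an exact rotation of $\Lambda$. It suffices to locate one of these $m$ distributions, and we do so by finding a place where many of them accumulate.

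- **Step I** - Align the days roughly, using half of the data.
- **Step II** - Use the other half to estimate, for every candidate, a smoothed count of the aligned distributions near it.
- **Step III** - Select the candidate with the highest count.

In this section we assume $L\le n$, which can be arranged for $n\ge2$ by discarding days. Let $N=\sqrt{nL}$, and choose $K=2^{J+1}-1$ with $L^2\le K\le3L^2$. Each half of a day contains $n'=\lfloor n/2\rfloor\ge n/3$ crossing times.

### B. Step I - aligning the days roughly

Let $Y^i$ be the Fourier sequence of the empirical distribution of the first half of day $i$. Define
$$\|z\|_*^2=\|z_{\le K}\|^2+L^2\|z_{>K}\|^2,$$
and let $\hat s_i$ minimize $\|\tau_{-s}Y^i-Y^1\|_*$ over $s$. After we subtract $\hat s_i$, the second half of day $i$ is, given the first halves, a sample from $\mu_i=\tau_{s_i-\hat s_i}\Lambda$. Put $z^i=a(\mu_i)$.

**Lemma 1.** *There is an absolute constant $C_1$ such that, with probability at least $1-1/m$, all days satisfy $\|z^i-Y^1\|_*\le C_1L/N$.*

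On this event, $Y^1_{>K}$ is already within $C_1/N$ of the high-frequency part of every $z^i$. Moreover, every $z^i_{\le K}$ lies in the box
$$\mathcal B=\{b\in\mathbb C^K:\ |b_k-Y^1_k|\le C_1kL/N\text{ for all }k\le K\}.$$

### C. Step II - scoring the candidates

For $0\le j\le J$, let $z_{[j]}$ be the block of coordinates $2^j\le k<2^{j+1}$. For $\xi(x)=\operatorname{Re}\sum_{k=1}^Kc_ke(-kx)$, write $\langle\xi,z\rangle=\operatorname{Re}\sum_{k=1}^K c_kz_k$, so that $\langle\xi,a(\mu)\rangle=\int\xi\,d\mu$. Set $A=N/20$.

**Lemma 2.** *There is a random polynomial $\xi$ of this form, with $\|\xi\|_\infty\le A$, such that $G(z)=\mathbb E_\xi\exp(\mathrm i\langle\xi,z\rangle)$ factors as $\prod_jG_j(z_{[j]})$ with $0\le G_j\le1$. Furthermore:*

*(i) $G$ and each $G_j$ are at least $1/2$ on the Euclidean ball of radius $1/(2A)$ about zero.*

*(ii) $G_j(w)\le\big(C_2\,2^{5j/8}/(A|w|)\big)^{16}$ for an absolute constant $C_2$.*

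The ideal score of a candidate $b$ is
$$F(b)=\frac1m\sum_iG(z^i_{\le K}-b).$$
Although the $z^i$ are unobserved, $F$ can be estimated almost without bias, in the spirit of deconvoluting kernels [13]. Let $\nu=n/30$ and draw independent variables $P_i\sim\mathrm{Pois}(\nu)$. Let $x_{i1},x_{i2},\dots$ be the aligned second half of day $i$, and define
$$S_i(\xi)=\mathbf 1\{P_i\le n'\}\prod_{l\le P_i}\Big(1+\frac{\mathrm i\,\xi(x_{il})}\nu\Big),\qquad
\hat F(b)=\operatorname{Re}\mathbb E_\xi\Big[e^{-\mathrm i\langle\xi,b\rangle}\frac1m\sum_iS_i(\xi)\Big].$$

**Lemma 3.** *Given the first halves, $\mathbb E\sup_b|\hat F(b)-F(b)|\le3e^{-L/10}$.*

Lemmas 1-3 are proved in Appendix A.

### D. Step III - selecting the highest score

Let $\hat b$ maximize $\hat F$ over $\mathcal B$, and put $\hat z=(\hat b,Y^1_{>K})$. The output $\hat\Lambda$ is a distribution that minimizes $\|a(\hat\Lambda)-\hat z\|$.

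In high dimension, a candidate could earn a high score from many distant points. The next lemma, proved in Appendix B, excludes this because the $z^i$ lie on one orbit of the rotation group. Its accuracy does not deteriorate with $K$.

**Lemma 4.** *Suppose that all $z^i_{\le K}$ lie in $\mathcal B$, and let $F^*=\max_{\mathcal B}F$. Then $F^*\ge cL^{-8}$, and every $b\in\mathcal B$ with $F(b)\ge F^*/2$ satisfies $\min_i\|b-z^i_{\le K}\|\le C/N$.*

The resulting estimator has the optimal order.

**Theorem 1.** *For all $m,n\ge1$,*
$$R_0(m,n)\asymp\frac1n+\frac1{\sqrt{nL}}.$$

The proof is in Appendix F. Its lower bound uses the construction of Section V.

## IV. Plans with a Red Phase

By Theorem 1, an error of order $1/n$ remains however many days are observed. We now show that a red phase removes this barrier once $n$ is large enough. Fix $0<r<1$, and set
$$\delta=\frac r{50\log(2/r)},\qquad h=\lfloor9/\delta\rfloor.$$

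We use the classical higher-order correlations [3], [14]. For integers $\mathbf k=(k_1,\dots,k_n)$ with sum zero, let
$$B_{\mathbf k}(\Lambda)=\prod_la_{k_l}(\Lambda),\qquad \hat B_{\mathbf k}=\frac1m\sum_ie\Big(-\sum_lk_lX_{il}\Big).$$
The shifts cancel, so $\hat B_{\mathbf k}$ is unbiased. It carries information on the Fourier phases only if the factors are not too small. A red phase guarantees such factors in two ways.

**Lemma 5.** *Let $\Lambda\in\mathcal P_r$, and let the integer $H$ be large enough in terms of $r$. Put $S_0=\{k:|k|\le H,\ |a_k(\Lambda)|\ge e^{-H}\}$ and $q=\gcd S_0$. Then $1\le q\le h$, and every multiple of $q$ in $[-H,H]$ is a sum of at most $h$ elements of $S_0$.*

**Lemma 6.** *Let $\Lambda\in\mathcal P_r$, let $Q$ be large enough in terms of $r$, and let $T\ge Q$. Then some integer $t\in[T,QT]$ satisfies $|a_t(\Lambda)|\ge\exp(-8\pi t/\log Q)$.*

Both lemmas are finite forms of the principle behind Levinson's gap theorems [15], and we prove them directly in Appendix C. The first lets us recover frequencies up to order $L$. The second supplies a frequency $t$ whose coefficient is large enough to be used many times in one product. Steps of length $t$ then reach frequencies of order $L\log n$.

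**Lemma 7.** *Let $L$ be large enough in terms of $r$, and let $3h\le n\le\sqrt L$. Suppose that $\Lambda\in\mathcal P_r$ and $\Lambda'\in\mathcal P_0$ satisfy $|B_{\mathbf k}(\Lambda)-B_{\mathbf k}(\Lambda')|\le2e^{-L/3}$ for all zero-sum $n$-tuples with entries in $[-L^2,L^2]$. Then $d(\Lambda,\Lambda')\le C/(L\log n)$.*

The proof is in Appendix D. Using this lemma or the estimator of Section III, according to the values of $m$ and $n$, is optimal.

**Theorem 2.** *Let $0<r<1$. For all $m\ge1$ and $n\ge1350\,r^{-1}\log(2/r)$,*
$$R_r(m,n)\asymp\frac1{\sqrt{nL}+L\log n}.$$
*The lower bound holds for every $n\ge2$. If $n<\lfloor1/r\rfloor$, then $R_r(m,n)\ge c$ for all $m$.*

The proof is in Appendix G.

## V. Distributions That Are Hard to Distinguish

The lower bounds use a smooth envelope $g$ that carries a fine ripple:
$$f_\theta(x)=g(x-\theta)(1+\cos2\pi Mx).$$
The distributions $f_0$ and $f_{1/(2M)}$ differ in the position of the ripple relative to the envelope. A day of data may locate the ripple well, but it locates the envelope only roughly. Pairs of signals with matching low-order correlations were used for lower bounds in [3]. We control correlations of all orders together by making $\theta$ complex.

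Let $\mathsf P_\theta$ be the law of one day of $n$ crossing times when $\Lambda=f_\theta$ and the shift is uniform on $\{j/M:0\le j<M\}$.

**Lemma 8.** *Let $g$ be a probability density on $\mathbb T$ that is analytic in a neighborhood of the strip $|\operatorname{Im}z|\le y$. Suppose that $a_M(g)=a_{2M}(g)=0$, and put*
$$V=\int_{\mathbb T}\frac{g'^2}g+\sup_{0\le v\le y}\int_{\mathbb T}|g''(x+\mathrm iv)|\,dx.$$
*Then $f_\theta$ is a probability density for real $\theta$, and the following hold.*

*(i) If $My\ge1$, then $\mathrm{TV}(\mathsf P_0,\mathsf P_{1/(2M)})\le5(1+y^2V)^ne^{-2\pi My}$.*

*(ii) If $|a_1(g)|\ge1/2$ and $|a_k(g)|\le C'/k^2$ for all $k\ge1$, then $d(f_0,f_{1/(2M)})\ge1/(20M)$ once $M$ is large enough in terms of $C'$.*

The proof is in Appendix E. An analytic envelope cannot vanish on an arc. For Theorem 2 we therefore use one with doubly exponential tails and truncate it. This narrows the strip to width of order $1/\log n$, which produces the term $L\log n$.

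## VI. Explicit Dependence on the Traffic Volume

We now return to the model of [1]. Day $i$ has a $\mathrm{Pois}(\gamma_i)$ number of crossing times, independently of the other days and of the $\lambda_{il}$. The means are unknown, apart from a lower bound $\gamma_i\ge\gamma$. Let $R^{\mathrm P}_r(m,\gamma)$ be the minimax error, with the supremum also taken over these means.

**Theorem 3.** *For all $m\ge1$, $\gamma\ge1$ and $0<r<1$,*
$$R^{\mathrm P}_0(m,\gamma)\asymp\frac{\log(1+\sqrt{L/\gamma})}L,\qquad R^{\mathrm P}_r(m,\gamma)\asymp\frac1{\sqrt{\gamma L}+L\log L}.$$
*The lower bounds hold even when all $\gamma_i$ equal $\gamma$.*

The proof is in Appendix H. For dense traffic, $\gamma\ge L\log^2(2L)$, both rates are $1/\sqrt{\gamma L}$. Combining the days then improves on one day by a factor of order $\sqrt L$, compared with $\sqrt m$ for known shifts. For fixed $\gamma$ and growing $m$, the rates are $\log L/L$ without a red phase and $1/(L\log L)$ with one. In this regime both are attained using only the rare days with unusually many vehicles.

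## VII. Conclusions

We determined the worst-case accuracy with which the crossing time distribution can be learned from days with unknown start times, for fixed and for Poisson counts. The dependence on the number of days is logarithmic, even with a red phase. A guarantee that is polynomial in $m$ must therefore use further structure, for example a sharp rise in flow when the light turns green. Our results do not exclude fast rates under such assumptions. It remains open whether the rates can be attained in polynomial time, and whether the factor $\log(2/r)$ in Theorem 2 is needed.

## Appendix

### A. Proofs of Lemmas 1-3

*Proof of Lemma 1:* The Fourier sequence of a point mass has squared $\|\cdot\|_*$-norm at most $\pi^2/6+L^2/K\le3$. Hence $\Delta_i=\|Y^i-a(\tau_{s_i}\Lambda)\|_*$ has mean at most $\sqrt{3/n'}$, and changing one crossing time changes it by at most $2\sqrt3/n'$. McDiarmid's inequality gives
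$$\Pr\big(\Delta_i>\sqrt{3/n'}+\sqrt{12L/n'}\big)\le e^{-2L}.$$
With probability at least $1-1/m$, all $\Delta_i$ are therefore at most $C\sqrt{L/n}=CL/N$.

Rotations are isometries for $\|\cdot\|_*$. Comparing $\hat s_i$ with $s_i-s_1$ shows that $\|\tau_{-\hat s_i}Y^i-Y^1\|_*\le\Delta_i+\Delta_1$. Thus $\|z^i-Y^1\|_*\le2\Delta_i+\Delta_1$. ∎

*Proof of Lemma 2:* Fix $j$ and put $D=2^j$. Let
$$\zeta(x)=D^{-1/2}\operatorname{Re}\sum_{D\le k<2D}\omega_ke(-kx),$$
where the real and imaginary parts of the $\omega_k$ are independent standard normal variables. Each $\zeta(x)$ is standard normal. By Bernstein's inequality $\|\zeta'\|_\infty\le4\pi D\|\zeta\|_\infty$, the norm $\|\zeta\|_\infty$ is at most twice the maximum of $|\zeta|$ over $16D$ equally spaced points. So the event $\|\zeta\|_\infty\le CD^{1/16}$ has probability at least $1/2$.

Condition $\zeta$ on this event. Before conditioning, $\langle\zeta,w\rangle$ is normal with variance $|w|^2/D$. After conditioning, its density is therefore at most $\sqrt D/|w|$.

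Let $U$ be independent of $\zeta$, with density $1-|u|$ on $[-1,1]$. Its characteristic function $\psi(t)=(\sin(t/2)/(t/2))^2$ takes values in $[0,1]$ and has integral $2\pi$. With $\alpha=cAD^{-1/8}$,
$$0\le\mathbb E\,e^{\mathrm i\langle\alpha U\zeta,w\rangle}=\mathbb E\,\psi(\alpha\langle\zeta,w\rangle)\le\frac{2\pi D^{5/8}}{cA|w|}.$$
Let $\xi_j$ be a sum of 16 independent copies of $\alpha U\zeta$, and let $\xi=\sum_j\xi_j$ with independent terms. This gives the factorization and (ii). For a small absolute $c$,
$$\|\xi\|_\infty\le16cCA\sum_j2^{-j/16}\le A.$$
Finally, Parseval's identity gives $|\langle\xi,z\rangle|\le\sqrt2A|z|$. Hence $G(z)=\mathbb E\cos\langle\xi,z\rangle\ge1/2$ when $|z|\le1/(2A)$. Taking $z$ supported on one block gives the same bound for $G_j$. ∎

*Proof of Lemma 3:* Fix $\xi$. Extend $x_{i1},x_{i2},\dots$ to an infinite sample from $\mu_i$, and let $\tilde S_i$ be the product in $S_i$ without the indicator. The Poisson generating function gives
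$$\mathbb E\tilde S_i=e^{\mathrm i\langle\xi,z^i\rangle},\qquad\mathbb E|\tilde S_i|^2=\exp\Big(\frac1\nu\int\xi^2d\mu_i\Big)\le e^{A^2/\nu}\le e^{L/10}.$$
Since $n'\ge10\nu$, Chernoff's bound gives $\Pr(P_i>n')\le(e/10)^{10\nu}\le e^{-n/3}\le e^{-L/3}$. By Cauchy–Schwarz, the bias of $S_i$ is at most $e^{L/20-L/6}\le e^{-L/10}$. The $S_i$ are conditionally independent, so
$$\mathbb E\Big|\frac1m\sum_i\big(S_i(\xi)-e^{\mathrm i\langle\xi,z^i\rangle}\big)\Big|\le e^{-L/10}+\frac{e^{L/20}}{\sqrt m}\le3e^{-L/10}.$$
The average over $\xi$ of the absolute value on the left bounds $|\hat F(b)-F(b)|$ for all $b$ simultaneously. ∎

### B. Proof of Lemma 4

We first need a covering bound for orbits.

**Lemma B.1.** *Let $a$ be a vector indexed by frequencies in $[1,H]$, and let $0<\epsilon\le\Delta$. Any subset of $\{\tau_sa:s\in\mathbb T\}$ with Euclidean diameter at most $\Delta$ can be partitioned into at most $5H^2\Delta/\epsilon$ sets of diameter at most $\epsilon$.*

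*Proof:* Assume $a\ne0$, and let $\alpha=|a_k|$ be the largest modulus of a coordinate. Fix $\tau_{s_0}a$ in the subset. Any other member $\tau_sa$ satisfies $\alpha|e(k(s-s_0))-1|\le\Delta$. Since $|e(x)-1|\ge4\operatorname{dist}(x,\mathbb Z)$, the parameter $s$ lies in one of $k$ arcs of length at most $\Delta/(2\alpha k)$.

The curve $s\mapsto\tau_sa$ has speed at most $2\pi H^{3/2}\alpha$. Cutting the images of these arcs into pieces of length at most $\epsilon$ gives at most $k+\pi H^{3/2}\Delta/\epsilon\le5H^2\Delta/\epsilon$ pieces. ∎

*Proof of Lemma 4:* We write $z^i$ for $z^i_{\le K}$ and take $\epsilon=1/(2A)$. The box $\mathcal B$ has diameter at most $CK^{3/2}L/N$. By Lemma B.1, the days split into at most $CK^{7/2}L\le CL^8$ groups, within each of which the $z^i$ have diameter at most $\epsilon$. Evaluating $F$ at a member of the largest group and using Lemma 2(i) gives $F^*\ge cL^{-8}$.

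Now fix $b\in\mathcal B$ and a constant $T\ge1$. For $D=2^j$ and $l\ge0$, let $E_{jl}$ be the set of days with
$$2^lTD^{7/8}/A\le|z^i_{[j]}-b_{[j]}|<2^{l+1}TD^{7/8}/A.$$
Apply Lemma B.1 to block $j$, with $H=2D$ and $\Delta=2^{l+2}TD/A$. It splits $E_{jl}$ into at most $160\cdot2^lTD^3$ groups, within each of which the $j$-th blocks have diameter at most $\epsilon$.

For one such group, form $b'$ from $b$ by replacing block $j$ with the $j$-th block of a member of the group. Then $b'\in\mathcal B$, because $\mathcal B$ is a product set. By Lemma 2, every day $i$ in the group satisfies
$$G(z^i-b)\le2\Big(\frac{C_2}{2^lTD^{1/4}}\Big)^{16}G(z^i-b').$$
Since $G\ge0$ and $F(b')\le F^*$, the group contributes at most $2(C_2/(2^lTD^{1/4}))^{16}F^*$ to $F(b)$. All the sets $E_{jl}$ together contribute at most
$$320\,C_2^{16}\,T^{-15}F^*\sum_{l\ge0}2^{-15l}\sum_{j\ge0}2^{-j},$$
which is less than $F^*/2$ for a large absolute $T$.

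If $F(b)\ge F^*/2$, some day $i$ therefore lies in none of the $E_{jl}$. For this day,
$$\|z^i-b\|^2\le\sum_j2^{-2j}\,\frac{T^22^{7j/4}}{A^2}\le\frac C{N^2}.\qquad∎$$

### C. Proofs of Lemmas 5 and 6

In both proofs we rotate $\Lambda$ so that it gives no mass to $(-r/2,r/2)$, and we write $a_k=a_k(\Lambda)$.

*Proof of Lemma 5:* Let $S_+$ be the set of positive elements of $S_0$, and let $s=|S_+|$. We first show that $s>\delta H$. Suppose otherwise, and put $p=\lceil rH\rceil\le H$. Our choice of $\delta$ satisfies $2\delta\log(e/\delta)\le r/2$. In particular, $2s\le p/2\le p-2$ for large $H$.

Let $\psi$ be the $p$-fold convolution of the uniform density on $[-r/(2p),r/(2p)]$. It has $p-2$ continuous derivatives and vanishes outside the red phase. For large $H$,
$$|a_k(\psi)|\le\min\Big\{1,\Big(\frac p{\pi r|k|}\Big)^p\Big\}\le\min\Big\{1,\Big(\frac H{e|k|}\Big)^p\Big\}.$$
The function $\varphi=\prod_{j\in S_+}\big(1+(2\pi j)^{-2}\partial_x^2\big)\psi$ is continuous and also vanishes outside the red phase. Its coefficients are $\Pi(k)a_k(\psi)$, where $\Pi(k)=\prod_{j\in S_+}(1-k^2/j^2)$. We have
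$$|\Pi(k)|\le\frac{\max(H,|k|)^{2s}}{(s!)^2}\le e^{p/2}\max(1,|k|/H)^{2s},$$
because $H^{2s}/(s!)^2\le(e/\delta)^{2\delta H}\le e^{p/2}$.

Now expand $0=\int\varphi\,d\Lambda=\sum_k\Pi(k)a_k(\psi)a_{-k}$. The term $k=0$ equals one, and the terms with $|k|\in S_+$ vanish. The other terms with $|k|\le H$ are each at most $e^{p/2-H}\le e^{-p/2}$ in modulus. Those with $|k|>H$ are each at most $e^{-p/2}(H/k)^2$. Thus $1\le4He^{-p/2}$, which is false for large $H$.

Hence $s>\delta H$, and $1\le q\le H/s\le h$. Form a graph on the multiples of $q$ in $[-H,H]$, joining two of them when their difference lies in $S_0\setminus\{0\}$.

This graph is connected. Indeed, any vertex is a sum of nonzero elements of the symmetric set $S_0$. Order the summands by taking a positive one when the partial sum is nonpositive and a negative one otherwise. Once the required sign is exhausted, the remaining summands lead monotonically to the vertex. All partial sums stay in $[-H,H]$.

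We finish with the standard bound on the diameter in terms of the minimum degree [16]. There are at most $3H$ vertices, and each has at least $s$ neighbors. On a shortest path with $\ell$ edges, the vertices in positions $0,3,6,\dots$ have disjoint neighborhoods. So $(\ell/3)\delta H\le3H$, and $\ell\le h$. ∎

*Proof of Lemma 6:* Put $\rho=1/\log Q$ and $P=QT\le T^2$. For large $Q$, we have $8\pi\rho\le1/2$ and $\rho\le r/8$. Suppose that $|a_t|<e^{-8\pi\rho t}$ for all integers $t\in[T,P]$. Consider the entire function
$$\Phi(z)=\sum_{k\in\mathbb Z}a_ke^{-k^2/P}e(kz)=\sqrt{\pi P}\int\sum_{j\in\mathbb Z}e^{-\pi^2P(z-x-j)^2}d\Lambda(x),$$
where the equality is Poisson summation.

Let $|\operatorname{Im}z|\le4\rho$. The terms of the first series are at most $e^{T/2}$ for $|k|<T$, at most one for $T\le|k|\le P$, and at most $e^{-|k|/2}$ for $|k|>P$. So $|\Phi|\le e^T$ on this strip. On the disc $|z|\le\rho$, the second expression and the red phase give
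$$|\Phi(z)|\le C\sqrt P\,e^{-\pi^2r^2P/8}\le e^{-r^2P}.$$

Let $M_j$ be the maximum of $e^{-T}|\Phi|$ on the disc of radius $\rho$ centered at $j\rho$. Hadamard's three-circles theorem with radii $\rho,2\rho,4\rho$ gives $M_{j\pm1}\le M_j^{1/2}$. The discs with $|j|\le1/(2\rho)$ cover $[-1/2,1/2]$, and for these indices $2^{-|j|}\ge Q^{-1/2}$. Hence, on the real line,
$$|\Phi|\le\exp\big(T-r^2T\sqrt Q\big)<1$$
for large $Q$. This contradicts $\int_0^1\Phi=1$. ∎

### D. Proof of Lemma 7

*Proof:* Write $a_k,a'_k$ for the coefficients of $\Lambda,\Lambda'$. Put $\eta=e^{-L/6}$ and $H=\lfloor L/(30h)\rfloor$. All frequencies below lie in $[-L^2,L^2]$, and short tuples are padded with zeros. The tuple $(k,-k)$ shows that
$$\big||a_k|-|a'_k|\big|\le2\eta.\tag{2}$$
When $|a_k|\ge e^{-H}$, we can therefore define $\theta_k\in\mathbb T$ by $a'_k/a_k=|a'_k/a_k|\,e(\theta_k)$. Note that $\theta_{-k}=-\theta_k$. Let $|\cdot|_{\mathbb T}$ denote the distance to zero. For a tuple of at most $n$ such frequencies,
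$$\sum_lk_l=0\ \text{ and }\ \prod_l|a_{k_l}|\ge\eta\quad\Longrightarrow\quad\Big|\sum_l\theta_{k_l}\Big|_{\mathbb T}\le\eta,\tag{3}$$
since $B_{\mathbf k}(\Lambda')/B_{\mathbf k}(\Lambda)$ is then within $2\eta$ of one. Rotating $\Lambda'$ by $s$ preserves the hypothesis and subtracts $ks$ from $\theta_k$.

*Frequencies up to $H$.* Take $S_0$ and $q$ from Lemma 5. For each multiple $x$ of $q$ in $[0,H]$, fix a representation as a sum of at most $h$ elements of $S_0$, using a single term when $x\in S_0$. Let $\Theta(x)$ be the sum of the corresponding $\theta_k$. Rotate $\Lambda'$ so that $\Theta(q)=0$.

The representations of $x$ and $q$, together with the negated representation of $x+q$, form a zero-sum tuple. Its length is at most $3h$, and its product of moduli is at least $e^{-3hH}\ge\eta$. By (3), $|\Theta(x+q)-\Theta(x)|_{\mathbb T}\le\eta$. It follows that
$$|\theta_k|_{\mathbb T}\le H\eta\qquad(k\in S_0).\tag{4}$$
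By (2) and (4), $|a_k-a'_k|\le2e^{-H}+CH\eta$ for all $|k|\le H$. So (1) gives $d(\Lambda,\Lambda')\le C/L$. This proves the lemma when $n$ is bounded in terms of $r$. From now on, $n$ is large in terms of $r$.

*Frequencies up to order $L\log n$.* Apply Lemma 6 with $Q=\sqrt n$ and $T=H/\sqrt n$. This is allowed because $n\le\sqrt L\le H$. We obtain $t\in[H/\sqrt n,H]$ with
$$|a_t|\ge\exp(-16\pi t/\log n).$$
In particular, $t\in S_0$, so $q$ divides $t$. Put
$$K=\Big\lfloor\frac{L\log n}{2000h}\Big\rfloor\le H\log n,\qquad S=\{k:|k|\le K,\ |a_k|\ge1/K\}.$$
Since $1/K\ge e^{-H}$, the phases $\theta_k$ are defined on $S$. We claim that for $k_1,\dots,k_p\in S$ with $p\le3h$,
$$q\ \Big|\ \sum_lk_l\quad\Longrightarrow\quad\Big|\sum_l\theta_{k_l}\Big|_{\mathbb T}\le L^2\eta.\tag{5}$$

Write $\sum_lk_l=ut+x$, where $u$ is an integer, $|u|\le3hK/t$ and $|x|<t$. Then $q$ divides $x$. Complete the $k_l$ to a zero-sum tuple with $|u|$ copies of $\pm t$ and at most $h$ elements of $S_0$ that sum to $-x$. Its length is at most $4h+3h\sqrt n\log n\le n$. Its product of moduli is at least
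$$K^{-3h}\exp\Big(-\frac{48\pi hK}{\log n}\Big)e^{-hH}\ge L^{-6h}e^{-L/13-L/30}\ge\eta.$$
By (3) and (4), the left side of the conclusion in (5) is at most $\eta+nH\eta\le L^2\eta$. This proves the claim.

*The remaining rotation.* Apply (5) to $q$ copies of $k\in S$. It shows that $\theta_k$ is within $L^2\eta$ of a unique point $\theta^*_k\in q^{-1}\mathbb Z/\mathbb Z$. For any tuple as in (5), the sum $\sum_l\theta^*_{k_l}$ is within $(3h+1)L^2\eta<1/q$ of zero, so it equals zero.

Let $\Gamma$ be the subgroup of $\mathbb Z/q\mathbb Z$ generated by $S$. Each element of $\Gamma$ is a sum of at most $q\le h$ elements of $S$. Assign to it the sum of their values $\theta_k^*$. By the preceding paragraph, this map is well defined and additive. Every character of $\Gamma$ extends to $\mathbb Z/q\mathbb Z$, so there is an integer $j$ with $\theta^*_k=jk/q$ for all $k\in S$.

Rotate $\Lambda'$ by $j/q$. Then $|a_k-a'_k|\le CL^2\eta$ on $S$. For the other $|k|\le K$, inequality (2) gives $|a_k-a'_k|\le2/K+2\eta$. By (1), $d(\Lambda,\Lambda')\le C/K$. ∎

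### E. Proof of Lemma 8

*Proof:* Since $a_M(g)=0$, we have $\int f_\theta=1$ for real $\theta$. By analytic continuation, this holds throughout the strip, as does $\int g(x-\theta)\,dx=1$.

(i) Taylor's formula and the inequality $|g+\mathrm iyg'|\le g+y^2g'^2/(2g)$ give
$$\int|g(x\pm\mathrm iy)|\,dx\le1+y^2V/2.$$
Hence, for $|\operatorname{Im}\theta|=y$,
$$\int|f_\theta|-1=\int\big(|g(x-\theta)|-\operatorname{Re}g(x-\theta)\big)(1+\cos2\pi Mx)\,dx\le y^2V.$$

For an event $E\subset\mathbb T^n$, let $p(\theta)=\int_E\prod_lf_\theta(x_l)\,dx$. This function is periodic and analytic, and it is bounded by $(1+y^2V)^n$ on the lines $|\operatorname{Im}\theta|=y$. Shifting the contour gives
$$|a_k(p)|\le(1+y^2V)^ne^{-2\pi|k|y}.$$
Since $\tau_{j/M}f_\theta=f_{\theta+j/M}$,
$$\mathsf P_\theta(E)=\frac1M\sum_{j=0}^{M-1}p(\theta+j/M)=\sum_{l\in\mathbb Z}a_{lM}(p)\,e(lM\theta).\tag{6}$$
Thus $\mathsf P_0(E)-\mathsf P_{1/(2M)}(E)=2\sum_{l\text{ odd}}a_{lM}(p)$. Summing the geometric series proves (i).

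(ii) Direct computation gives $a_M(f_\theta)=1/2$ and $a_1(f_\theta)=a_1(g)e(-\theta)+O(C'M^{-2})$. We compare $\tau_sf_0$ with $f_{1/(2M)}$ using the first inequality in (1). If $s$ is at distance at least $1/(4M)$ from $1/(2M)$, frequency one gives $W\ge1/(4\pi M)-O(C'M^{-2})$. Otherwise $|e(Ms)-1|\ge\sqrt2$, and frequency $M$ gives $W\ge\sqrt2/(4\pi M)$. ∎

### F. Proof of Theorem 1

*Upper bound.* Let $L\le n$. By (1) and the definition of $\hat\Lambda$, every rotation $\mu$ of $\Lambda$ satisfies
$$d(\hat\Lambda,\Lambda)\le2\|\hat z-a(\mu)\|.\tag{7}$$
Call the outcome good if the event of Lemma 1 holds and $\sup|\hat F-F|\le F^*/4$. By Lemmas 1, 3 and 4 and Markov's inequality, a bad outcome has probability at most $1/m+CL^8e^{-L/10}\le CL^{-4}$.

On a good outcome, $F(\hat b)\ge F^*/2$. Lemmas 1 and 4 then give a day $i$ with $\|\hat z-z^i\|\le C/N$, so the loss is at most $C/N$.

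On every outcome, $\|\hat z-Y^1\|\le C_1\sqrt KL/N\le CL^2/N$. Also $\mathbb E\|Y^1-a(\tau_{s_1}\Lambda)\|^2\le2/n'$. By (7), the second moment of the loss is at most $CL^4/N^2$. By Cauchy–Schwarz, bad outcomes contribute at most $C/N$ to its mean.

If $L>n\ge2$, keep only $\lfloor e^n/3\rfloor$ days to obtain the bound $C/n$. The case $n=1$ is trivial.

*Lower bound.* We use Le Cam's two-point argument. Suppose that two distributions are at $d$-distance at least $\Delta$, and that under some random choice of shifts their data laws are within $1/2$ in total variation. The triangle inequality then shows that every estimator has worst-case expected loss at least $\Delta/4$.

Take $g=1+\cos2\pi x$, with independent shifts as in Section V. If $L\le n$, take $y=\sqrt{L/n}\le1$. Then $V\le C$, so $(1+y^2V)^n\le e^{CL}$. For $M=\lceil C'\sqrt{nL}\rceil$ with $C'$ large, Lemma 8 bounds the total variation for one day by $1/(4m)$ and gives a separation of $1/(20M)$.

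If $L>n$, take $M=\lceil C'n\rceil>n$. The function $p$ in (6) is a trigonometric polynomial of degree at most $n$, so $\mathsf P_0=\mathsf P_{1/(2M)}$. The separation is again at least $1/(20M)$. ∎

### G. Proof of Theorem 2

*Upper bound.* The assumption implies $n\ge3h$. If $L$ is bounded in terms of $r$, Theorem 1 suffices. Otherwise keep $n_*=\min(n,\lfloor\sqrt L\rfloor)$ crossing times per day.

Lemma 7 involves at most $(3L^2)^{\sqrt L}\le e^L$ tuples. By Hoeffding's inequality, all of them satisfy $|\hat B_{\mathbf k}-B_{\mathbf k}(\Lambda)|\le e^{-L/3}$, except with probability at most $4\exp(L-e^{L/3}/12)$. Output a distribution that minimizes the largest discrepancy from the $\hat B_{\mathbf k}$. Lemma 7 gives
$$R_r(m,n)\le\frac C{L\log n_*}.$$
For $n\le L^2$, this is at most $C/(L\log n)$. For $n\ge L$, Theorem 1 gives $C/\sqrt{nL}$. These bounds cover all cases, because $\sqrt{nL}\le L\log n$ when $n\le L$, and $L\log n\le C\sqrt{nL}$ when $n\ge L^2$.

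*Lower bound.* Let $n\ge2$ and $w=1/\lceil12/(1-r)\rceil$. For a constant $C_3\ge16$ to be chosen last, put
$$\beta=1+L/n,\qquad\sigma=w/\log(C_3n).$$
Other constants in this argument do not depend on $C_3$ until it is fixed. Define probability densities on $\mathbb R$ by
$$g_0(x)=\frac{1+\cos(2\pi x/w)}w\,\mathbf 1\{|x|\le w/2\},\qquad\kappa(x)=\frac1Z\exp\big(-\beta\cosh(x/\sigma)\big).$$
Let $g$ be the periodization of $g_0*\kappa$. It is analytic for $|\operatorname{Im}z|<\pi\sigma/2$. We have $Z\ge2\sigma e^{-2\beta}$, and $\cos(v/\sigma)\ge1/2$ for $|v|\le\sigma$. Therefore
$$\sup_{|v|\le\sigma}\int|\kappa(x+\mathrm iv)|\,dx\le Ce^{2\beta},\qquad
\epsilon:=\int_{|x|>w}\kappa\le Ce^{2\beta-\beta C_3n/4}\le Ce^{-C_3(n+L)/8}.\tag{8}$$

Convexity of the Fisher information gives $\int g'^2/g\le\int g_0'^2/g_0=4\pi^2/w^2$. Also, $g''$ is the periodization of $g_0''*\kappa$, and $g_0''$ is integrable. With $y=\min(\sigma,\sqrt{L/n})$, it follows that $V\le Ce^{2\beta}$. Consequently
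$$(1+y^2V)^n\le e^{CL}.$$
For $L\le n$ this uses $\beta\le2$ and $ny^2\le L$. For $L>n$ it uses $y\le1$ and $n\beta\le2L$.

Let $M$ be the smallest multiple of the integer $1/w$ that exceeds $C'L/y$, where $C'$ is large. Then
$$M\le C\big(\sqrt{nL}+L\log(C_3n)\big).$$
The coefficients of $g_0$ vanish at $M$ and $2M$ and are bounded by $C/k^2$, so the same holds for $g$. Moreover, $g$ has mass at least $1-\epsilon$ on $[-3w/2,3w/2]\subset[-1/8,1/8]$. Thus $|a_1(g)|\ge1/2$ when $\epsilon\le1/10$. Lemma 8 now gives total variation at most $1/(4m)$ per day and separation at least $1/(20M)$.

For $\theta=0$ and $\theta=1/(2M)$, condition $f_\theta$ on the arc of length $3w$ centered at $\theta$. The result lies in $\mathcal P_r$ and is within $2\epsilon$ of $f_\theta$ in total variation. By (8), we can choose $C_3$, depending only on $r$, so that $mn\epsilon\le1/100$ and $M\epsilon\le1/100$. The two conditioned distributions then have data laws within $1/2$ in total variation, and they are at distance at least $1/(40M)$. Hence $R_r(m,n)\ge c/M$, as required.

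*Too few vehicles.* Let $n<M=\lfloor1/r\rfloor$, so that $M\ge2$. Let $\Lambda_\theta$ give mass $(1+\cos2\pi(j/M-\theta))/M$ to each point $j/M$. Then $\Lambda_\theta\in\mathcal P_r$.

The probability of any sample of size $n$ is a trigonometric polynomial in $\theta$ of degree less than $M$. As in (6), averaging over the shifts $j/M$ makes it independent of $\theta$. But $\Lambda_0$ has an atom of mass $2/M$ and $\Lambda_{1/(2M)}$ has none, so their $d$-distance is a positive number depending only on $r$. ∎

### H. Proof of Theorem 3

*Proof:* Put $U=L/\log(1+\sqrt{L/\gamma})$, and note that $U\ge\sqrt{\gamma L}$. We reduce to fixed counts in both directions.

For upper bounds, condition on the counts, select the days with at least $n$ crossing times, and keep $n$ from each. For lower bounds, observe that Poisson data can be simulated from $n$ crossing times per day unless some simulated count exceeds $n$. For $n>\gamma$, Chernoff's bound therefore gives
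$$R^{\mathrm P}_r(m,\gamma)\ge R_r(m,n)-m(e\gamma/n)^n\qquad(0\le r<1).\tag{9}$$

*Case $\gamma\ge16L$.* Here $U\asymp\sqrt{\gamma L}$. Since $L\log(\gamma/L)\le2\sqrt{\gamma L}$, the claimed rates are those of Theorems 1 and 2 at $n\asymp\gamma$. Both are at least $c/\gamma^2$.

Every day has at least $\lceil\gamma/2\rceil$ crossing times, except with probability at most $me^{-\gamma/8}\le e^{-\gamma/16}\le C/\gamma^2$. This proves the upper bounds when $\gamma$ is large in terms of $r$. For bounded $\gamma$, the value $L$ is bounded too, and they are trivial.

For the lower bounds, take $n=\lceil C'\gamma\rceil$ in (9). For large $C'$, the subtracted term is at most $e^{-n/2}$. This is less than half of $R_r(m,n)$, which is at least $c/n^2$.

*Case $\gamma<16L$.* Here $cL/\log(2L)\le U\le5L$, and the claimed rates are of order $1/U$ and $1/(L\log(2L))$.

For the upper bounds we may assume that $m$ is large. Take $n=\lceil U/30\rceil\le U/15\le L/3$, and let $u=\min(\gamma,n)$. Since $\log(n/u)\le\log(1+L/\gamma)\le2L/U$,
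$$\Pr(\mathrm{Pois}(\gamma_i)\ge n)\ge\Pr(\mathrm{Pois}(u)=n)\ge e^{-n}(u/n)^n\ge e^{-L/3-2L/15}\ge e^{-L/2}.$$
The expected number of days with at least $n$ crossing times is thus at least $\sqrt{m/3}$. By Chebyshev's inequality, there are at least $\sqrt m/2$ such days, except with probability $C/\sqrt m$. For large $m$, the value $n$ exceeds the threshold of Theorem 2, and $\log n\asymp\log L$. Applied to these days, Theorems 1 and 2 give the bounds $C/U$ and $C/(L\log L)$.

For the lower bounds, take $n=\lceil C'U\rceil$ with $C'\ge5e$. Since $\sqrt{L/\gamma}>1/4$,
$$\frac n{e\gamma}\ge5\sqrt{L/\gamma}\ge1+\sqrt{L/\gamma}=e^{L/U}.$$
The subtracted term in (9) is therefore at most $e^{-(C'-1)L}$. For large $C'$, this is less than half of $R_r(m,n)$, which is at least $c/(C'L)^2$. With $C'$ fixed, Theorems 1 and 2 give the lower bounds $c/U$ and $c/(L\log(2L))$. ∎
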